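# THE SUPPORT SIZE OF LOCAL MAXIMA OF MIXTURE LIKELIHOODS IN THE EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

Lindsay bounded the support size of the nonparametric maximum likelihood estimator of a mixing distribution by a number $N$ computed from an integrated polynomial, and noted that the bound extends to local maxima. We consider regular univariate exponential families, with data which lie inside the range of the family and do not exhaust its support. A stationary point other than the estimator has at most $N-1$ support points, and none exists if the estimator is a point mass. If the family has no atom at the upper end of its support, there is no other restriction on these sizes. In particular, a two-point estimator can coexist with local maxima of every size up to $N-1$. For homogeneous normal or Poisson samples and a compact parameter interval, a two-point estimator and a local maximum of any prescribed size occur together with probability bounded away from zero as the sample grows.

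**1. Introduction.** Suppose that a sample of size $n$ takes the distinct values $y_1<\cdots<y_K$ with multiplicities $n_1,\dots,n_K$. It is to be fitted by a mixture $f_Q=\int f_\theta\,dQ(\theta)$ of exponential family densities. The log likelihood $\ell(Q)=\sum n_k\log f_Q(y_k)$ is concave, and a distribution $\hat Q$ maximizes it exactly when the gradient function

$$D(\theta;Q)=\sum_{k=1}^K n_k\left\{\frac{f_\theta(y_k)}{f_Q(y_k)}-1\right\}$$

is nowhere positive at $Q=\hat Q$ (Lindsay, 1983a). In practice one often fits a fixed number $m$ of components instead. Concavity is then lost, and an algorithm may stop at a local maximum.

Lindsay (1983b, Theorem 2.1) related the support size $s$ of $\hat Q$ to the number $Z$ of sign changes of the *mixture polynomial* $E_\theta[(X-y_1)\cdots(X-y_K)]$. His theorem gives $s\le N=(K+Z)/2$, and his closing remark carries the argument over to local maxima. We determine how far the bound for local maxima can be improved.

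The natural improvement would be $m\le s$. Components beyond $s$ cannot raise the maximum of the likelihood, so one might expect them to merge or lose their mass. We show that this is true when $s=1$. For every $s\ge2$ the best bound for local maxima other than $\hat Q$ is $N-1$, regardless of $s$ (Theorem 2.1). A local maximum can even have almost twice as many support points as $\hat Q$ has for *any* multiplicities on the same values (Theorem 4.2). Oversized local maxima also arise in samples from a correctly specified model (Theorem 5.1).

Earlier work treats the two sides of this question separately. On the side of $\hat Q$, Lindsay and Roeder (1993) extended the uniqueness theorem, and widely spaced data are known to give $s=K$ (Lindsay, 1995, page 116). For the normal family, Polyanskiy and Wu (2020) bounded $s$ in terms of the squared range of the data, and Polyanskiy and Sellke (2025) studied the likelihood near $\hat Q$. Han, Shen and Wu (2026) showed that $s$ is bounded in probability when the true normal mixture is finite and the means are confined to a bounded set.

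On the other side, Jin et al. (2016) found poor local maxima of the population likelihood for equally weighted normal mixtures. Améndola, Drton and Sturmfels (2016) found samples with arbitrarily many critical points for two normal components. For univariate normal mixtures with free weights, the preprint arXiv:2612.34252 reports that the population likelihood has no suboptimal interior local maxima. We know of no earlier result which determines the possible pairs $(s,m)$ for a sample.

**2. The main theorem.** Let $f_\theta(x)=\exp(\theta x-\kappa(\theta))$ be densities with respect to a measure $\nu$, with mean $\mu(\theta)=\kappa'(\theta)$. Outside Section 5 we assume the following.

(i) The natural parameter space $\Omega$ is open.

(ii) $K\ge2$, and the support of $\nu$ has more than $K$ points.

(iii) The $y_k$ are interior to the convex hull of that support.

Then $\mathbf f_\theta=(f_\theta(y_1),\dots,f_\theta(y_K))$ tends to $\mathbf 0$ at both ends of $\Omega$, and $\hat Q$ exists and is unique (Lindsay, 1983b, Section 5). Put

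$$P(x)=\prod_{k=1}^K(x-y_k),\qquad M(\theta)=E_\theta P(X),\qquad N=(K+Z)/2,$$

where $Z$ is the number of sign changes of $M$ on $\Omega$. Lemma 3.2 shows that $Z\le K$ and that $N$ is an integer.

Write $\delta(\theta)$ for a point mass. An *$m$-point mixture* is a distribution $Q=\sum_{j=1}^m\pi_j\delta(\theta_j)$ with distinct $\theta_j$ and positive $\pi_j$. It is *stationary* if $D(\theta_j;Q)=D'(\theta_j;Q)=0$ for all $j$. These are the likelihood equations in its $2m-1$ free parameters. If, in addition, the Hessian of $\ell$ in these parameters is negative definite, $Q$ is a *nondegenerate local maximum*.

**THEOREM 2.1.** (a) *Let $\hat Q$ have $s$ support points. If there is a stationary $m$-point mixture other than $\hat Q$, then*

$$2\le s\le N,\qquad 1\le m\le N-1. \tag{2.1}$$

(b) *Suppose $\nu$ has no atom at the supremum of its support. Let $0\le Z\le K$, with $N=(K+Z)/2$ an integer not less than $2$. Then there are $K$ values in the support of $\nu$, satisfying* (iii), *whose mixture polynomial has exactly $Z$ sign changes and which have the following property. For each $s\in\{2,\dots,N\}$ there are multiplicities for which $\hat Q$ has exactly $s$ support points and, for every $m\in\{1,\dots,N-1\}$, some $m$-point mixture other than $\hat Q$ is a nondegenerate local maximum.*

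Part (b) covers the normal, Poisson, gamma and negative binomial families, and every regular continuous family. For all of them, (2.1) is a complete description of the possible pairs $(s,m)$ given $K$ and $Z$.

Part (a) is proved in Section 3. The proof of (b) starts from a face of the mixture likelihood set with $N$ vertices, and from frequencies whose fitted vector is the first vertex. Each of the other vertices is then on the point of entering the fit. After a small change in the frequencies, the vertices which enter $\hat Q$ solve a quadratic program. Local maxima come from the same program restricted to subsets of the vertices. A total positivity property lets the last vertex displace from $\hat Q$ any prescribed number of the intermediate ones. The reduction is given in Section 4, and the proof is completed in the appendix.

**3. Zeroes of the gradient function.** Zeroes are counted with multiplicity unless stated otherwise, and $\partial$ denotes differentiation. We use two classical facts (Karlin, 1968).

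- A nonzero sum $\sum r_j(x)e^{a_jx}$, with polynomials $r_j$ of degree less than $d_j$, has fewer than $\sum d_j$ real zeroes.
- For increasing sequences $a_j$ and $x_k$, $\det(e^{a_jx_k})>0$.

In particular, any $K$ or fewer of the vectors $\mathbf f_\theta$ are linearly independent.

**LEMMA 3.1.** *Let $g$ be analytic on an open interval, and let $r$ be a monic polynomial of degree $j$ with only real roots.*

(a) *The function $g$ has at most $j$ more zeroes than $r(\partial)g$.*

(b) *If $r(\partial)g>0$ and $g$ has $j\ge1$ zeroes, then $g$ is positive to the right of the last one.*

PROOF. Since $(\partial-a)g=e^{a\theta}(e^{-a\theta}g)'$, part (a) is Rolle's theorem. In (b), let $a$ be a root of $r$. The function $(\partial-a)g$ has only the $j-1$ zeroes supplied by Rolle's theorem, and none lies beyond the last zero of $g$. By induction it is positive beyond that zero, and hence so is $g$. □

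For $\mathbf w\in\mathbb R^K$ define

$$F_{\mathbf w}(\theta)=\langle\mathbf w,\mathbf f_\theta\rangle,\qquad H_{\mathbf w}(\theta)=e^{\kappa(\theta)}\{1-F_{\mathbf w}(\theta)\}=\int e^{\theta x}d\nu-\sum w_ke^{\theta y_k}.$$

Thus $D(\cdot\,;Q)=n(F_{\mathbf w}-1)$ when $w_k=n_k/\{nf_Q(y_k)\}$. For every $\mathbf w$,

$$P(\partial)H_{\mathbf w}=e^\kappa M,\qquad P(\partial)^2H_{\mathbf w}=\int P(x)^2e^{\theta x}d\nu>0. \tag{3.1}$$

So $H_{\mathbf w}$ has at most $2K$ zeroes, and a stationary mixture has at most $K$ support points.

**LEMMA 3.2.** *$M$ has at most $K$ zeroes. It is positive near the right end of $\Omega$ and has sign $(-1)^K$ near the left end. These neighborhoods can be chosen uniformly for values $y_k$, distinct or not, in a compact set interior to the convex hull of the support.*

PROOF. The first statement follows from (3.1). Choose an interior point $b$ to the right of the compact set, and fix $\theta_0\in\Omega$. For $x\le b$ and $\theta>\theta_0$,

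$$f_\theta(x)/f_{\theta_0}(x)\le f_\theta(b)/f_{\theta_0}(b),$$

and the right side tends to zero at the right end of $\Omega$. Hence $E_\theta[(1+|P(X)|)1\{X\le b\}]\to0$ uniformly. Beyond $b$, $P$ is bounded below by a positive constant. The left end is symmetric. □

The next lemma is a variant of Lindsay's count. It records crossings as well as tangencies.

**LEMMA 3.3.** *If $H_{\mathbf w}$ has $m$ distinct multiple zeroes and $c$ sign changes, then $2m+c\le K+Z$.*

PROOF. For $j\ge0$, give a zero of order $r$ a weight equal to the largest integer which has the parity of $r$ and does not exceed $\min(r,j+1)$. Let $W_j(g)$ be the total weight of the zeroes of $g$. Then $W_0$ counts sign changes. Since $K\ge2$, we also have $W_K(H_{\mathbf w})\ge2m+c$.

In passing from $(g,j)$ to $((\partial-a)g,j-1)$, the weight at each zero of $g$ falls by one. Between any two consecutive distinct zeroes of $g$ there appears a zero of odd order. Therefore $W_{j-1}((\partial-a)g)\ge W_j(g)-1$. Apply this $K$ times and use (3.1). □

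The special role of $s=1$ comes from a quadrature comparison of Markov–Krein type. It does not require assumption (iii).

**LEMMA 3.4.** *If $Q$ is a stationary $m$-point mixture with $m\ge2$, then for every $t\in\Omega$*

$$\int D(\theta;\delta(t))\,dQ(\theta)>0.$$

PROOF. Let $w$ be the measure with masses $n_k/\{nf_Q(y_k)\}$ at the $y_k$. Let $\mathcal U$ be the span of the $2m$ functions $e^{\theta_jx}$ and $xe^{\theta_jx}$. Stationarity says that $w$ and $\nu$ give the same integral to each member of $\mathcal U$.

For a Chebyshev system of $2m$ functions on a compact interval, a positive measure with at least $m$ interior support points has the same moments as some positive measure on exactly $m$ interior points. This is the lower principal representation (Karlin and Studden, 1966, Chapter II, Sections 2–3). Since $m\le K$, there is therefore a positive $m$-point measure $G$ which agrees with $w$ on $\mathcal U$.

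For real $a\notin\{\theta_j\}$, let $h\in\mathcal U$ match $e^{ax}$ in value and slope at the points of $G$. Then

$$\prod_j(\partial-\theta_j)^2(e^{ax}-h)=\prod_j(a-\theta_j)^2e^{ax}>0.$$

By Lemma 3.1, $e^{ax}-h$ is positive off the points of $G$. Integration against $w$ gives $\int e^{ax}dG\le\int e^{ax}dw$, and this holds with equality for $a\in\{\theta_j\}$. Integration against $\nu$ gives $\int f_t\,dG\le1$, strictly unless $t\in\{\theta_j\}$.

Now $f_Q^2/f_t$ is a positive combination of exponentials, and $\int f_Q\,dG=1$. By the Cauchy–Schwarz inequality,

$$1+\frac1n\int D(\theta;\delta(t))\,dQ=\int\frac{f_Q^2}{f_t}\,dw\ \ge\ \int\frac{f_Q^2}{f_t}\,dG\ \ge\ \frac1{\int f_t\,dG}\ \ge\ 1.$$

If $t\notin\{\theta_j\}$, the last inequality is strict. If $t\in\{\theta_j\}$, the middle one is strict: for any constant $c$, $f_Q-cf_t$ is a nonzero sum of at most $m$ exponentials, so it cannot vanish at all $m$ points of $G$. □

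PROOF OF THEOREM 2.1(a). Lemma 3.3 gives $s\le N$. Let $Q\ne\hat Q$ be stationary. Then $D(\cdot\,;Q)$ is positive somewhere and tends to $-n$ at both ends of $\Omega$. So $c\ge2$, and Lemma 3.3 gives $m\le N-1$.

Finally, suppose $\hat Q=\delta(t)$. Lemma 3.4 excludes $m\ge2$. The only stationary point mass is the one whose mean is the sample mean, and this is $\hat Q$. Hence $s\ge2$. □

**4. Geometric interpretation.** Let $\Gamma=\{\mathbf f_\theta:\theta\in\Omega\}$. A stationary mixture corresponds to a hyperplane $\langle\mathbf w,\cdot\rangle=1$ which is tangent to $\Gamma$ at each support point. The mixture is $\hat Q$ when the hyperplane also supports $\operatorname{conv}(\Gamma)$.

With $p_k=n_k/n$, the second differential of $\ell/n$ at a stationary mixture is

$$-\sum_kp_k\{df_Q(y_k)/f_Q(y_k)\}^2+\sum_j\pi_jF''_{\mathbf w}(\theta_j)(d\theta_j)^2. \tag{4.1}$$

If every $F''_{\mathbf w}(\theta_j)$ is negative, then (4.1) is negative definite, because the $\mathbf f_{\theta_j}$ are independent. For $\hat Q$ itself, compare Polyanskiy and Sellke (2025, Theorem 1.3).

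Call a positive vector $\mathbf w^0$ *regular with $J$ contacts* if $F_{\mathbf w^0}\le1$, with equality at exactly $J$ points $t_1<\cdots<t_J$, and $F''_{\mathbf w^0}<0$ at each of them.

**THEOREM 4.1.** *Suppose the values $y_1,\dots,y_K$ admit a regular vector with $J\ge2$ contacts. For each $s\in\{2,\dots,J\}$ there are multiplicities for which $\hat Q$ has $s$ support points and there are nondegenerate local maxima other than $\hat Q$ of all sizes $1,\dots,J-1$.*

Here we reduce the theorem to linear algebra, which is carried out in the appendix. Let $E_0$ denote expectation under the probabilities $p_k^0=w_k^0f_{t_1}(y_k)$ on the $y_k$. Put $L_j=f_{t_j}/f_{t_1}$, $S=X-\mu(t_1)$, $\gamma=-F''_{\mathbf w^0}(t_1)$, and

$$A_{ij}=E_0(L_iL_j)-\frac{E_0(L_iS)\,E_0(L_jS)}{\gamma+E_0S^2},\qquad 1\le i,j\le J. \tag{4.2}$$

The proof below shows that $A$ is positive definite. Given $\mathbf b\in\mathbb R^J$ and an index set $T$ containing $1$, let $\mathbf x(T)$ vanish off $T$ and solve $(A\mathbf x)_j=b_j$ for $j\in T$. Call $T$ *admissible* if $x_j(T)>0$ for all $j\in T\setminus\{1\}$. Call it *optimal* if, in addition, $b_i<(A\mathbf x(T))_i$ for all $i\notin T$.

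**LEMMA 4.1.** *For each $\mathbf b$ there are multiplicities such that every admissible $T$ yields a nondegenerate local maximum $Q_T$ with $|T|$ support points. Different sets yield different mixtures, and $Q_T=\hat Q$ if $T$ is optimal.*

PROOF. Fix small disjoint neighborhoods of the $t_j$. For $\mathbf w$ near $\mathbf w^0$, the function $F_{\mathbf w}$ is less than one outside them and has negative second derivative in each. Let its maximum in the $j$th be $1+\eta_j(\mathbf w)$, attained at $t_j(\mathbf w)$. Consider the equations

$$p_k=w_k\sum_{j\in T}\pi_jf_{t_j(\mathbf w)}(y_k)\quad(k\le K),\qquad\eta_j(\mathbf w)=0\quad(j\in T), \tag{4.3}$$

with $\pi_j=0$ off $T$. At $\mathbf p=\mathbf p^0$ they are solved by $\mathbf w^0$ and the first unit vector $\boldsymbol\pi=\mathbf e_1$.

Let $\Phi$ be the matrix with columns $\mathbf f_{t_j}$. At this solution $d\boldsymbol\eta=\Phi^\top d\mathbf w$ and $dt_1=\langle\mathbf f'_{t_1},d\mathbf w\rangle/\gamma$. Hence

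$$(dp_k/w_k^0)_k=B\,d\mathbf w+\Phi\,d\boldsymbol\pi,\qquad B=\operatorname{diag}\{f_{t_1}(y_k)/w_k^0\}+\gamma^{-1}\mathbf f'_{t_1}(\mathbf f'_{t_1})^\top .$$

The matrix $B$ is positive definite, and $\Phi$ has independent columns since $J\le K$ by (3.1). The Sherman–Morrison formula gives $\Phi^\top B^{-1}\Phi=A$. Thus $A$ is positive definite, and

$$d\boldsymbol\eta=\Phi^\top B^{-1}(dp_k/w^0_k)_k-A\,d\boldsymbol\pi .$$

The principal submatrices of $A$ are invertible, so the implicit function theorem solves (4.3) smoothly near $\mathbf p^0$, for every $T$ containing $1$. At $p_k=p_k^0+\varepsilon w_k^0(\Phi A^{-1}\mathbf b)_k$ the solution satisfies

$$\boldsymbol\pi=\mathbf e_1+\varepsilon\mathbf x(T)+O(\varepsilon^2),\qquad\boldsymbol\eta=\varepsilon\{\mathbf b-A\mathbf x(T)\}+O(\varepsilon^2).$$

For small $\varepsilon>0$, every admissible $T$ has $\pi_j>0$ on $T$, and an optimal $T$ has $\eta_i<0$ off $T$. These strict inequalities persist at a nearby rational $\mathbf p$.

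Summing (4.3) gives $\sum p_k=\sum\pi_j$. We may therefore rescale both to be probability vectors without changing $\mathbf w$. Take $n_k$ proportional to $p_k$, and $Q_T=\sum\pi_j\delta(t_j(\mathbf w))$. The gradient function of $Q_T$ is $n(F_{\mathbf w}-1)$, so $Q_T$ is a nondegenerate local maximum by (4.1). If $T$ is optimal, this gradient function is nowhere positive. □

*Example 4.1.* In the normal family with variance one, a two-point estimator can coexist with $\binom{K-2}{m-1}$ other nondegenerate local maxima of each size $m$, or $2^{K-2}$ in all.

Take $y_k=Rc_k$, where $c_1=0$ and $c_k=4^k$ for $k\ge2$, and let $R\to\infty$. The construction in Lemma C of the appendix gives a regular vector with $K$ contacts, for which

$$F_{\mathbf w^0}(\theta)=\sum a_ke^{-(\theta-y_k)^2/2},\qquad \tfrac12\le a_k\le1,\qquad t_k=y_k+O(1).$$

Here $\gamma+E_0S^2=1$ and $E_0(L_jS)=t_j-t_1$. So $A_{1j}=1$, and for $2\le i\le j$,

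$$2R^{-2}\log A_{ij}\to\max_k\{2c_ic_j-(c_k-c_i-c_j)^2\}=2c_ic_j-c_i^2 .$$

For $i<j$ this limit falls short of $(c_i^2+c_j^2)/2$ by $(c_j-c_i)(c_j-3c_i)/2>0$. Hence the matrix $A_{ij}/(A_{ii}A_{jj})^{1/2}$ tends to the identity.

Fix a large $R$ and put $b_j=A_{jj}^{1/2}$ for $j<K$. Then every subset of $\{1,\dots,K-1\}$ containing $1$ is admissible. For $U=\{1,K\}$ we have

$$x_K(U)=\frac{b_K-b_1}{A_{KK}-1},\qquad (A\mathbf x(U))_i=b_1+(A_{iK}-1)x_K(U).$$

Since $A_{iK}>1$ for $i\ge2$, the set $U$ is optimal once $b_K$ is large. Lemma 4.1 now gives the claim.

The local maxima in Theorem 4.1 are smaller than the face from which they arise. One might therefore hope to bound $m$ by the largest size that $\hat Q$ attains as the multiplicities vary. This also fails.

**THEOREM 4.2.** *Let the support of $\nu$ be an interval, and let $K\ge5$. There are $K$ values with $Z=K$ such that some multiplicities give a nondegenerate local maximum with $K-1$ support points, while for all multiplicities $\hat Q$ has at most $K/2+1$ support points.*

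PROOF. Fix $\tau\in\Omega$. For $\mathbf z\in\mathbb R^{2K}$ near $(\tau,\dots,\tau)$ there are positive weights $\mathbf w$ and distinct interior values $\mathbf y$, continuous in $\mathbf z$, such that $H_{\mathbf w}$ has the zeroes $z_1,\dots,z_{2K}$. To see this, write the conditions as the vanishing of $2K$ divided differences. At $(\tau,\dots,\tau)$ they are solved by Gaussian quadrature for $e^{\tau x}d\nu$. Their Jacobian in $(\mathbf w,\mathbf y)$ is nonsingular there, because no nonzero sum $\sum(\alpha_k+\beta_k\theta)e^{\theta y_k}$ has a zero of order $2K$. By (3.1), $H_{\mathbf w}$ has no further zeroes.

Let $\mathbf z^*$ have $2K-1$ entries equal to $\tau$ and one entry $\tau'$ slightly larger, and let $\mathbf w^*,\mathbf y^*$ correspond to it. We claim that, for the values $\mathbf y^*$, every nonnegative function $H_{\mathbf v}$ has at most $K+2$ zeroes.

Since $H_{\mathbf w^*}$ changes sign, $\mathbf v\ne\mathbf w^*$. Let $a_1,\dots,a_r$ be the values at which their weights differ, and put

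$$g=e^{-a_r\theta}(\partial-a_1)\cdots(\partial-a_{r-1})H_{\mathbf v}.$$

The function formed in the same way from $H_{\mathbf w^*}$ vanishes at $\tau$ and differs from $g$ by a nonzero constant. Thus $g(\tau)\ne0$, and

$$e^{a_r\theta}g'=(\partial-a_1)\cdots(\partial-a_r)H_{\mathbf w^*}.$$

By (3.1) and Lemma 3.1 the right side has at most $2K-r$ zeroes, and $2K-1-r$ of them are at $\tau$. If $g$ had four zeroes, Rolle's theorem would give $g'$ two zeroes away from $\tau$. So $g$ has at most three zeroes, and $H_{\mathbf v}$ has at most $r+2\le K+2$.

It follows that $2s\le K+2$ for all values close enough to $\mathbf y^*$ and all multiplicities. Otherwise, take counterexamples with values tending to $\mathbf y^*$. Their weights $v_k=p_k/f_{\hat Q}(y_k)$ are bounded by $1/f_\tau(y_k)$. Their support points have means in $[y_1,y_K]$, and so stay in a compact subset of $\Omega$. A subsequential limit would be a nonnegative $H_{\mathbf v}$ with more than $K+2$ zeroes.

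Finally take $\mathbf z=(\theta_1,\theta_1,\dots,\theta_{K-1},\theta_{K-1},\tau,\tau')$ close to $\mathbf z^*$, with $\theta_1<\cdots<\theta_{K-1}<\tau$. Lemma 3.3 gives $Z=K$. By Lemma 3.1(b), $H_{\mathbf w}$ is positive beyond $\tau'$, and hence nonnegative to the left of $\tau$. So $F''_{\mathbf w}(\theta_j)<0$ for each $j$. Any $Q$ with support $\{\theta_j\}$ is then a nondegenerate local maximum for the frequencies $p_k=w_kf_Q(y_k)$. Such a maximum persists at nearby rational frequencies. □

**5. Random samples.** The frequencies in Section 4 were chosen with care. Under homogeneity, however, the population gradient function vanishes identically, and sampling error can supply the perturbation.

**THEOREM 5.1.** *Let $X_1,\dots,X_n$ be a random sample from $f_t$, in the Poisson family or the normal family with variance one. Let $\Theta\subset\Omega$ be a compact interval with $t$ in its interior. Let $U$ and $T$ be disjoint finite subsets of the interior of $\Theta$, neither containing $t$, with $U$ nonempty. For each $\eta>0$, the following hold together with probability bounded away from zero as $n\to\infty$.*

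(a) *The maximizer of $\ell$ over distributions on $\Theta$ is unique and has exactly $|U|+1$ support points, one within $\eta$ of each point of $U\cup\{t\}$.*

(b) *There is a nondegenerate local maximum with $|T|+1$ support points, one within $\eta$ of each point of $T\cup\{t\}$.*

The condition on $U$ is necessary. By Lemma 3.4, a point mass is never the maximizer when a stationary mixture on $\Theta$ has two or more support points.

PROOF. We begin with a local expansion of the kind used in testing homogeneity (Ghosh and Sen, 1985). Let $\varepsilon=n^{-1/2}$, $L_\theta=f_\theta/f_t$ and $S=X-\mu(t)$, and take expectations under $f_t$. For $\zeta=(z,q_1,\dots,q_r,\theta_1,\dots,\theta_r)$ with $q_j>0$, put

$$Q_\zeta=\Big(1-\varepsilon\sum q_j\Big)\delta(t+\varepsilon z)+\varepsilon\sum q_j\delta(\theta_j),\qquad u_\zeta=zS+\sum q_j(L_{\theta_j}-1).$$

Then $f_{Q_\zeta}/f_t=1+\varepsilon u_\zeta+\varepsilon^2v_\zeta+O(\varepsilon^3)$, with $Eu_\zeta=Ev_\zeta=0$. For $\zeta$ in a compact set and small $\varepsilon\ge0$, this ratio, its reciprocal and their derivatives in $(\varepsilon,\zeta)$ of any fixed order are bounded by an integrable function $Ce^{C|x|}$.

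Set $g_n(\theta)=\varepsilon\sum_i\{L_\theta(X_i)-1\}$. Taylor's theorem and the uniform law of large numbers give

$$\ell(Q_\zeta)-\ell(\delta(t))=\Lambda(\zeta;g_n)+o_P(1),\qquad\varepsilon D(\theta;Q_\zeta)=g_n(\theta)-E(L_\theta u_\zeta)+o_P(1), \tag{5.1}$$

where

$$\Lambda(\zeta;g)=zg'(t)+\sum q_jg(\theta_j)-\tfrac12Eu_\zeta^2 .$$

The remainders, together with two derivatives in $\zeta$ and $\theta$, are uniformly small on compact sets.

Write $\Delta(\theta)=g(\theta)-E(L_\theta u_\zeta)$. The derivatives of $\Lambda$ in $z$, $q_j$ and $\theta_j$ are $\Delta'(t)$, $\Delta(\theta_j)$ and $q_j\Delta'(\theta_j)$. Where these vanish, its second differential is

$$-E(du_\zeta)^2+\sum q_j\Delta''(\theta_j)(d\theta_j)^2 .$$

This is negative definite if $t$ and the $\theta_j$ are distinct and every $\Delta''(\theta_j)<0$.

We next choose a target function $g$. If $z=-\sum q_j\{\mu(\theta_j)-\mu(t)\}/\kappa''(t)$, direct calculation in either family gives $E(L_\theta u_\zeta)=\sum q_jc(\theta,\theta_j)$, where

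$$c(\theta,\theta')=e^\rho-1-\rho,\qquad\rho=\{\mu(\theta)-\mu(t)\}\{\mu(\theta')-\mu(t)\}/\kappa''(t).$$

This kernel is positive for $\theta,\theta'\ne t$ and has a double zero at $\theta=t$. With this rule for $z$, let $\zeta_T$ have locations $T$ and all $q_j=1$, and let $\zeta_U$ have locations $U$ and all $q_j=R$. Denote the corresponding functions $E(L_\theta u_\zeta)$ by $h_T$ and $h_U$.

Since $U$ is nonempty, we can take $R$ so large that $h_U>h_T$ on $T$. There is then a smooth $g$ on $\Theta$ such that

- $g(\theta)=h_U(\theta)-(\theta-a)^2$ near each $a\in U\cup\{t\}$;
- $g(\theta)=h_T(\theta)-(\theta-a)^2$ near each $a\in T$;
- $g<h_U$ off $U\cup\{t\}$.

Both $\zeta_T$ and $\zeta_U$ are nondegenerate local maxima of the corresponding functions $\Lambda(\cdot\,;g)$.

Suppose that $g_n$ is close enough to $g$ in $C^2(\Theta)$ and that the remainders in (5.1) are small enough. Then $\ell(Q_\zeta)$ has nondegenerate local maxima as close as we please to $\zeta_T$ and $\zeta_U$. The first gives (b).

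At the second, $\varepsilon D$ is close in $C^2$ to $g-h_U$. It is therefore strictly concave in fixed neighborhoods of the points of $U\cup\{t\}$, and negative elsewhere on $\Theta$. By stationarity it has a double zero in each neighborhood. So $D\le0$ on $\Theta$, with equality only at the $|U|+1$ support points. Every maximizer has the same fitted values and is supported on these points. Linear independence gives uniqueness once the sample has $|U|+1$ distinct values, an event whose probability tends to one. This gives (a).

It remains to show that $g_n$ is close to $g$ with probability bounded away from zero. By the central limit theorem in the Sobolev space $H^3(\Theta)$, which embeds in $C^2(\Theta)$, $g_n$ converges to a centered Gaussian element. The support of the limit is the orthogonal complement of the null space of its covariance. It therefore contains every function $\theta\mapsto E[h(X)(L_\theta-1)]$ with $h$ a polynomial.

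In both families $E_\theta X^j$ is a polynomial of degree $j$ in $\mu(\theta)$. Hence the support contains all polynomials in $\mu(\theta)$ which vanish at $t$, and these approximate $g$ in $C^2$. Every open $C^2$ ball about $g$ thus has positive probability under the limit law, and the portmanteau theorem completes the proof. □

**6. Further problems.** The extra support points in Theorems 4.1 and 5.1 carry small masses, and the proofs do not quantify the required multiplicities or the limiting probabilities. It would be useful to know the smallest sample size at which a two-point estimator can coexist with an $m$-point local maximum.

Theorem 4.2 shows that $Z=K$ does not guarantee multiplicities for which $\hat Q$ has more than $K/2+1$ points. We have not determined whether it always guarantees about $K/2$.

Finally, Theorem 2.1 excludes observations at an endpoint of the support, and part (b) excludes the binomial family. A full account of these cases must allow mass on the boundary of the parameter space.

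## APPENDIX

PROOF OF THEOREMS 4.1 AND 2.1(b). Write $A[I,I']$ for the submatrix of (4.2) with rows $I$ and columns $I'$, each in increasing order.

**LEMMA A.** *If $I$ and $I'$ have the same size and both contain $1$, then $\det A[I,I']>0$.*

PROOF. Let $L_I$ be the column vector of the $L_i$, $i\in I$. The Schur complement formula gives

$$(\gamma+E_0S^2)\det A[I,I']=\gamma\det E_0(L_IL_{I'}^\top)+\det E_0\left[\binom S{L_I}\binom S{L_{I'}}^{\!\top}\right].$$

Expand both determinants on the right by the Cauchy–Binet formula. The first is positive, since it is a sum of products of positive exponential determinants.

In the second, interchange $S$ and $L_1=1$ in both factors. Up to positive constants, the minors which occur are those of systems $(1,x,e^{a_2x},e^{a_3x},\dots)$ at increasing points, with $0<a_2<a_3<\cdots$. These are nonnegative, as one sees by replacing $x$ with $(e^{ax}-1)/a$ and letting $a\downarrow0$. If $|I|=K$, the second determinant is zero. □

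**LEMMA B.** *For each $s\in\{2,\dots,J\}$ there is a vector $\mathbf b$ such that $U=\{1,\dots,s-1,J\}$ is optimal and $\{1,\dots,J-1\}$ has admissible subsets of all sizes $1,\dots,J-1$.*

PROOF. Let $\mathbf d$ vanish off $U$ and satisfy $A\mathbf d=\mathbf e_J$ in the coordinates of $U$. Then $d_J>0$ by positive definiteness. For $s\le i<J$, expansion along the last row and Lemma A give

$$(A\mathbf d)_i=\frac{\det A[\{1,\dots,s-1,i\},U]}{\det A[U,U]}>0 .$$

Put $\mathbf b=A\mathbf q+\mathbf e_J$, where $q_j=R$ for $j<s$, $q_j=\rho$ for $s\le j<J$, and $q_J=0$. When $\rho=0$ we have $\mathbf x(U)=\mathbf q+\mathbf d$ and $\mathbf b-A\mathbf x(U)=\mathbf e_J-A\mathbf d$. So $U$ is optimal for large $R$, and it remains optimal for small $\rho>0$. The set $\{1,\dots,J-1\}$ is then admissible, since its solution is $\mathbf q$.

It suffices now to remove one index from an arbitrary admissible $T\ne\{1\}$ while keeping it admissible. Write $\mathbf x=\mathbf x(T)$ and $C=A[T,T]^{-1}$. Choose $i\in T\setminus\{1\}$ to minimize $x_i/C_{ii}^{1/2}$. The solution for $T\setminus\{i\}$ has coordinates $x_j-x_iC_{ji}/C_{ii}$. For $j\ne1,i$ these are positive, because $|C_{ji}|<(C_{ii}C_{jj})^{1/2}$. □

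Lemmas B and 4.1 prove Theorem 4.1. Theorem 2.1(b) follows from it and the next lemma, taken with $d=(K-Z)/2$.

**LEMMA C.** *Suppose $\nu$ has no atom at the supremum of its support. For integers $N\ge2$ and $0\le d\le N$ there are $N+d$ values in the support, satisfying* (iii), *which admit a regular vector with $N$ contacts and whose mixture polynomial has $N-d$ sign changes.*

PROOF. Let $b$ be the supremum of the support. For interior $y$ put $\lambda_y(\theta)=f_\theta(y)/\max_{\theta'}f_{\theta'}(y)$. This function is log concave and tends to zero at both ends of $\Omega$. If $\theta\le\tau<\tau'$ and $y>\mu(\tau)$, then

$$\lambda_y(\theta)\le f_\tau(y)/f_{\tau'}(y)=E_\tau e^{(\tau'-\tau)(X-y)} .$$

When $b=\infty$, the right side tends to zero as $y\to\infty$. When $b<\infty$, it tends to zero on letting first $y\uparrow b$ and then $\tau'\to\infty$, because there is no atom at $b$. In either case $\lambda_y\to0$ uniformly on $\{\theta\le\tau\}$ as $y\uparrow b$.

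We can therefore choose interior support points $y_1<\cdots<y_N$ for which the compact intervals $I_k=\{\lambda_{y_k}\ge1/(2N)\}$ are disjoint. We can also arrange that further support points lie between any two of them.

For $\mathbf a\in[0,1]^N$ let $F=\sum a_k\lambda_{y_k}$. The maximum of $F$ on $I_k$ is less than one when $a_k=0$, and at least one when $a_k=1$. By the Poincaré–Miranda theorem, some $\mathbf a$ makes all $N$ maxima equal to one. Then $a_k\ge\frac12$, and $F\le\frac12$ outside the interiors of the $I_k$. By (3.1), $1-F$ has at most $2N$ zeroes. So there are exactly $N$ contacts, each of order two, and the weight vector is regular.

For each $j\le d$, add a support point $y_j'>y_j$. Take the immediate successor of $y_j$ in the support if there is one. Otherwise take a support point very close to $y_j$.

In the limit where these close pairs coincide, $\prod_{j\le d}(x-y_j)(x-y_j')$ is nonnegative on the support. With $r(x)=\prod_{j>d}(x-y_j)$ we then have $r(\partial)(e^\kappa M)>0$, so $M$ has at most $N-d$ zeroes. The same bound holds for sufficiently close pairs. Indeed, Lemma 3.2 confines the zeroes to a fixed compact set, on which $M$ and all its derivatives converge uniformly.

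Give the added values small positive weights. The heights of the $N$ maxima of $F$ have the nonsingular Jacobian $(f_{t_j}(y_k))$ with respect to the original $N$ weights. These weights can thus be adjusted to return all the heights to one. The result is a regular vector with $N$ contacts on the $N+d$ values. Lemma 3.3 now gives $2N\le N+d+Z$. Together with the upper bound just proved, this yields $Z=N-d$. □
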